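# Convergence of simulated annealing without Foster–Lyapunov criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a noncompact space, the law of an annealing chain is known to approach its moving target in total variation under a geometric drift condition and logarithmic cooling. We remove the drift condition and show that, under local conditions near the global maxima, convergence is equivalent to weak ergodicity. For Metropolis annealing on $\mathbb R^k$ with $s$ coordinates updated at a time, this gives a necessary and sufficient condition covering all monotone schedules. When there are no traps, as with Gaussian random walk proposals, the inverse temperature $n^\theta$ is admissible exactly when $\theta<2/s$.

*Keywords:* Simulated annealing; cooling schedule; Metropolis algorithm; total variation; nonhomogeneous Markov chain

*AMS Subject Classification:* Primary 60J05; Secondary 65C40

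## 1. Introduction

Simulated annealing looks for the global maxima of a function by running a Markov chain whose equilibrium gradually concentrates on them. Andrieu, Breyer and Doucet [1, Theorem 1] showed that the law of the chain approaches this equilibrium in total variation, even on a noncompact space. They require a geometric drift, a minorization, nondegenerate maxima, finite entropy, and a logarithmic schedule whose constant is dictated by the minorization. They leave aside the question of the fastest schedule.

In this paper we dispense with the drift condition, and we determine how fast the two Metropolis algorithms of [1] may be cooled.

Let $\pi$ be a positive bounded probability density with respect to a $\sigma$-finite measure $dx$ on a Polish space $\mathcal X$. Put $U=\log(\|\pi\|_\infty/\pi)$, which we may take to be nonnegative, and for $\gamma\ge1$ let
$$Z(\gamma)=\int e^{-\gamma U}dx,\qquad \bar\pi^\gamma=e^{-\gamma U}/Z(\gamma).$$
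A schedule is any sequence $1\le\gamma_0\le\gamma_1\le\cdots$ tending to infinity. Write $Z_n=Z(\gamma_n)$ and $\pi_n=\bar\pi^{\gamma_n}$. The chain $(X_n)$ moves at time $n$ by a kernel $P_n$ with $\pi_nP_n=\pi_n$. We denote the law of $X_n$ by $\mu_n$ and set
$$P_{m,n}=P_m\cdots P_{n-1},\qquad \|\xi\|=\sup_A|\xi(A)|,\qquad \Delta_n=\|\mu_n-\pi_n\|.$$
The algorithm *converges* if $\|P_{m,n}(x,\cdot)-\pi_n\|\to0$ for all $m,x$. It is *weakly ergodic* if $\|P_{m,n}(x,\cdot)-P_{m,n}(y,\cdot)\|\to0$ for all $m,x,y$. Both properties extend to arbitrary initial laws by dominated convergence.

Theorem 1 gives conditions, with no drift among them, under which the two properties coincide. Theorem 2 shows that when the drift of [1] is available, the theorem of [1] holds with fewer hypotheses and a better rate. Theorem 3 shows, under mild regularity, that Metropolis annealing with blocks of $s$ coordinates converges if and only if it is weakly ergodic and
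$$\gamma_{n+L_n}/\gamma_n\to1,\qquad\text{where } L_n=\lceil\gamma_n^{s/2}\rceil. \tag{1}$$
Without traps, (1) alone is necessary and sufficient. With traps, we identify the critical constant for logarithmic cooling, but we do not decide weak ergodicity exactly at that constant.

The closest work after [1] is that of Douc, Moulines and Rosenthal [4], who sharpen the coupling bound but keep the drift condition and logarithmic cooling. For bounded $U$, Haario and Saksman [6] had already related the admissible speed to the size of the proposals, and Rubenthaler, Rydén and Wiktorsson [13] obtain polynomial schedules by changing the acceptance rule. Total variation results for logarithmically cooled Langevin algorithms are in [3].

Concentration near the maxima is weaker than convergence in our sense. On compact sets with global proposals it holds for every schedule [2]. Critical depths go back to Hajek [8] and to Holley, Kusuoka and Stroock [9], [10]. For diffusions, Fournier and Tardif [5] proved concentration without a Lyapunov function; see also [12]. We know of no earlier necessary and sufficient condition for total variation convergence of Metropolis annealing on $\mathbb R^k$.

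We now state and discuss our assumptions. The first three involve disjoint sets $W_1,\dots,W_{l_0}$, called *cells*, with union $W$. In applications these are small neighbourhoods of the global maxima.

**Assumption 1.** (Local minorization.) *There exist $\rho\in(0,1)$, $n_0$, a nondecreasing sequence of integers $N(n)>n$, numbers $\ell_n\downarrow0$ and probabilities $\nu_{n,l}$ such that, for $n\ge n_0$ and $x\in W_l$,*
$$P_{n,N(n)}(x,\cdot)\ge\rho\,\nu_{n,l},\qquad P_{n,N(n)}(x,W_l^c)\le\ell_n.$$

Nothing is required outside $W$, and different cells need not communicate.

**Assumption 2.** (Stable weights.) *We have $\sum_n(\ell_n\delta_n+\chi_n)<\infty$, where*
$$\delta_n=\log\frac{Z_{n-1}}{Z_n},\qquad \chi_n=\sum_l|\pi_{n-1}(W_l)-\pi_n(W_l)|+\int_{W^c}|\pi_{n-1}-\pi_n|\,dx.$$

Classically, weak ergodicity implies convergence when $\sum\|\pi_{n-1}-\pi_n\|<\infty$ [11]. That series diverges whenever the maxima form a null set. Assumption 2 is a substitute which, in our applications, holds for every schedule.

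**Assumption 3.** (Local speed limit.) *We have $Z_{N(n)}/Z_n\to1$.*

The next condition is a way to check loss of memory. Let
$$\varepsilon_a(m,n)=1-\sup_{U(x),U(y)\le a}\|P_{m,n}(x,\cdot)-P_{m,n}(y,\cdot)\|.$$

**Assumption 4.** (Minorization on level sets.) *For each $a>0$ there are times $t_0<t_1<\cdots$ with $\sum_j\varepsilon_a(t_j,t_{j+1})=\infty$.*

The last condition is the setting of [1]. It is not used in Theorems 1 and 3.

**Assumption 5.** (Geometric drift.) *There exist $V:\mathcal X\to[1,\infty)$, $\lambda\in(0,1)$, $b>0$ and $d>b/(1-\lambda)-1$ such that $P_nV\le\lambda V+b\mathbf 1_C$ for all $n$, where $C=\{V\le d\}$. Moreover $P_{n,n+k_0}(x,\cdot)\ge\varepsilon_n\nu_n$ on $C$, for some $k_0\geq 1$, probabilities $\nu_n$ and nonincreasing $\varepsilon_n>0$.*

The lower bound on $d$ is the one used in [4]. Remark 1 shows that the smaller bound printed in [1] is insufficient.

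The paper is organized as follows. In Section 2 we split the error, as in [1], into an estimation error and an approximation bias. These are treated in Subsections 2.1 and 2.2, and combined in Subsection 2.3. Section 3 contains the criterion for Metropolis annealing, exact rates, and examples. Throughout, $K$ and $\kappa$ denote positive constants that may change from line to line.

## 2. Convergence for general kernels

We start from a variant of the decomposition in [1] and [6].

**Proposition 1.** *For $m\le n$,*
$$\Delta_n\le\|\mu_n-\pi_mP_{m,n}\|+\|\pi_mP_{m,n}-\pi_n\|.$$
*The second term is at most $1-Z_n/Z_m$, and*
$$\pi_mP_{m,n}-\pi_n=\sum_{t=m+1}^n(\pi_{t-1}-\pi_t)P_{t,n}.\tag{2}$$

*Proof.* The first claim is the triangle inequality. The sum in (2) telescopes because $\pi_{t-1}P_{t-1}=\pi_{t-1}$. Finally, $Z_t\pi_tP_t=Z_t\pi_t\ge Z_{t+1}\pi_{t+1}$, so by induction $\pi_mP_{m,n}\ge(Z_n/Z_m)\pi_n$. ∎

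### 2.1. Controlling the estimation error

#### 2.1.1. A bound without drift

**Proposition 2.** *Let $\eta(a)=\max\{\pi_0(U>a),\sup_t\mu_t(U>a)\}$. For $m\le t_0<\dots<t_r\le n$,*
$$\|\mu_n-\pi_mP_{m,n}\|\le\eta(a)+\prod_{j<r}\bigl(1-\varepsilon_a(t_j,t_{j+1})\bigr).$$
*If $\mu_0$ has a density, then $\eta(a)\to0$ as $a\to\infty$.*

The drift condition is replaced by the following lemma. It was suggested by the entropy estimate for diffusions in [5, Lemma 5], which also compares with unnormalized Gibbs densities.

**Lemma 1.** *Suppose $X_m$ has density $f$. For $M,a>0$ put*
$$g_n=Me^{\gamma_n(a-U)},\qquad \Lambda=\int(f-g_m)^+dx+\int_{U>a}g_m\,dx.$$
*There is a randomized stopping time $\sigma$ with $\mathrm P(\sigma<\infty)\le\Lambda$ such that, for $n\ge m$ and $c>0$,*
$$\mathrm P(X_n\in dx,\ \sigma>n)\le g_n(x)\,dx,\qquad \mathrm P(U(X_n)>a)\le\Lambda,\tag{3}$$
$$\mathrm P(U(X_n)>a+c,\ \sigma>n)\le Me^{a+c}Z(1)\,e^{-c\gamma_n}.\tag{4}$$
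*One can choose $M,a$ to make $\Lambda$ arbitrarily small.*

*Proof.* Kill the chain at time $m$ with probability $(1-g_m/f)^+(X_m)$, and at time $n+1$ with probability $(1-g_{n+1}/g_n)^+(X_{n+1})$. Let $\sigma$ be the killing time.

The surviving law at time $m$ is at most $g_m$. If it is at most $g_n$ at time $n$, it remains so after applying $P_n$, by invariance. The next killing leaves at most $g_n\wedge g_{n+1}$, and removes mass at most
$$\int(g_n-g_{n+1})^+dx=\int_{U>a}(g_n-g_{n+1})\,dx.$$
Summing gives $\mathrm P(\sigma\le n)\le\Lambda-\int_{U>a}g_n\,dx$, and (3) follows. On $\{U>a+c\}$ we have $g_n\le Me^{-c(\gamma_n-1)}e^{a-U}$, which gives (4).

For the last claim take $M=M'e^{-\gamma_ma}$, so that $g_m=M'e^{-\gamma_mU}$. Choose $M'$ large and then $a$ large. ∎

The proofs of (3) and of the last claim use only that the measures $e^{-\gamma_nU}dx$, $n\ge m$, are finite and subinvariant. They therefore apply to killed chains as well.

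*Proof of Proposition 2.* The statement about $\eta$ follows from Lemma 1. Taking $f=g_m=\pi_m$ in that lemma gives
$$\pi_mP_{m,t}(U>a)\le\pi_m(U>a)\le\pi_0(U>a),$$
where the last inequality holds because $\pi_m/\pi_0$ is a nonincreasing function of $U$.

The distance $D_t=\|\mu_t-\pi_mP_{m,t}\|$ is nonincreasing in $t$. The positive and negative parts of $\mu_t-\pi_mP_{m,t}$ have mass $D_t$, and each puts mass at least $(D_t-\eta(a))^+$ on $\{U\le a\}$. Pairing these portions gives
$$(D_{t_{j+1}}-\eta(a))^+\le\bigl(1-\varepsilon_a(t_j,t_{j+1})\bigr)(D_{t_j}-\eta(a))^+,$$
and we iterate. ∎

#### 2.1.2. A bound with drift

We use the weighted metric of Hairer and Mattingly [7], with a weight that decreases in time. Put $T_{m,n}=\varepsilon_m+\dots+\varepsilon_{n-1}$.

**Proposition 3.** *Under Assumption 5, every finite signed measure $\xi$ of total mass zero satisfies $\|\xi P_{m,n}\|\le K|\xi|(\sqrt V)\,e^{-\kappa T_{m,n}}$.*

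*Proof.* Let $v=\sqrt V$, $\lambda_0=\sqrt\lambda$, $b_0=\sqrt b/(1-\lambda_0)$ and $R=4b_0/(1-\lambda_0)$. Jensen's inequality gives $P_{m,n}v\le\lambda_0v+b_0$ for $n>m$. Write $\bar v=v(x)+v(y)$.

For two independent copies of the chain outside $C\times C$, the mean of $V(x)+V(y)$ contracts in one step by the factor $\lambda_1=\lambda+b/(1+d)<1$. Choose $r$ with $R^2\lambda_1^r\le1$. If $\bar v\le R$, the pair visits $C\times C$ within $r$ steps with probability at least $1/2$. Hence, with $k_1=r+k_0$ and $\epsilon=\varepsilon_{t+k_1}/2$,
$$\|P_{t,t+k_1}(x,\cdot)-P_{t,t+k_1}(y,\cdot)\|\le1-\epsilon\qquad\text{if }\bar v\le R.$$

Let $\psi=\epsilon\bar v/(4b_0)$ and $D_\epsilon(x,y)=\mathbf 1_{x\ne y}(1+\psi)$. Couple the two $k_1$-step transitions maximally. If $\bar v\le R$, the new mean of $D_\epsilon$ is at most $1-\epsilon/2+\lambda_0\psi$. If $\bar v>R$, it is at most $1+(1+\lambda_0)\psi/2$, and $\psi\ge\epsilon$. In both cases it is at most $(1-(1-\lambda_0)\epsilon/4)D_\epsilon(x,y)$.

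Since $\epsilon$, and with it $D_\epsilon$, does not increase from one block to the next, this can be iterated. Also
$$\sum_{1\le j\le(n-m)/k_1}\varepsilon_{m+jk_1}\ge T_{m,n}/k_1-1.$$
This proves the claim for a difference of two point masses, and the general case follows by integration. ∎

### 2.2. Controlling the approximation bias

The bound $1-Z_n/Z_m$ is useful only over a limited window. The next bound is uniform in $n$.

**Proposition 4.** *Under Assumptions 1–3, for $m\ge n_0$,*
$$\sup_{n\ge m}\|\pi_mP_{m,n}-\pi_n\|\le\beta_m:=\frac{2\omega_m}{\rho}+\sum_{t>m}\Bigl(\frac{2\ell_t\delta_t}{\rho}+\chi_t\Bigr),$$
*where $\omega_m=\sup_{t\ge m}\log(Z_t/Z_{N(t)})$. Moreover $\beta_m\to0$.*

For $t\le n$, let $r(t,n)$ be the largest $r$ for which the $r$th iterate of $N$ at $t$ is at most $n$. Let
$$o(t,n)=\max_l\sup_{x,y\in W_l}\|P_{t,n}(x,\cdot)-P_{t,n}(y,\cdot)\|.$$

**Lemma 2.** *Under Assumption 1, $o(t,n)\le(1-\rho)^{r(t,n)}+2\ell_t/\rho$ for $n_0\le t\le n$.*

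*Proof.* This is trivial if $r(t,n)=0$. Otherwise fix $A$ and $l$, and let $\varphi=P_{N(t),n}\mathbf 1_A$. Let $\tilde\varphi$ be $\varphi$ truncated to the interval $[\inf_{W_l}\varphi,\sup_{W_l}\varphi]$. On $W_l$ we have $|P_{t,N(t)}(\varphi-\tilde\varphi)|\le\ell_t$. By the minorization, $P_{t,N(t)}\tilde\varphi$ oscillates on $W_l$ by at most $(1-\rho)\,o(N(t),n)$. Thus
$$o(t,n)\le(1-\rho)\,o(N(t),n)+2\ell_t,$$
and we conclude by induction on $r(t,n)$. ∎

*Proof of Proposition 4.* Fix $A$. On each cell, $P_{t,n}\mathbf 1_A$ is within $o(t,n)/2$ of a constant in $[0,1]$. Since $\|\pi_{t-1}-\pi_t\|\le\delta_t$ by Proposition 1,
$$|(\pi_{t-1}-\pi_t)P_{t,n}(A)|\le\delta_t\,o(t,n)+\chi_t.$$
By (2) and Lemma 2, it remains to bound $\sum_{t=m+1}^n\delta_t(1-\rho)^{r(t,n)}$.

Group the indices by the value of $r(t,n)$. If $t'$ is the least index of a group, every index of that group is less than $N(t')$, because $N$ is nondecreasing. The sum of $\delta_t$ over the group is therefore at most $\delta_{t'}+\log(Z_{t'}/Z_{N(t')})\le2\omega_m$. Summing the geometric series gives $2\omega_m/\rho$. Assumptions 2 and 3 give $\beta_m\to0$. ∎

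### 2.3. The convergence results

**Theorem 1.** *Under Assumptions 1–3, the algorithm converges if and only if it is weakly ergodic. For $a>0$ and $n_0\le m\le t_0<\dots<t_r\le n$,*
$$\Delta_n\le\eta(a)+\prod_{j<r}\bigl(1-\varepsilon_a(t_j,t_{j+1})\bigr)+\min\{\beta_m,\,1-Z_n/Z_m\}.\tag{5}$$
*If Assumption 4 also holds, then $\Delta_n\to0$ whenever $(U(X_n))$ is tight, and in particular whenever $\mu_0$ has a density.*

*Proof.* Convergence clearly implies weak ergodicity. Conversely, under weak ergodicity the estimation error tends to zero for each fixed $m$, whatever the starting time and state. The upper limit of the total error is then at most $\beta_m$ for all large $m$, so it is zero.

Propositions 1, 2 and 4 give (5). For the last claim let $n\to\infty$, then $r\to\infty$, and then $a,m\to\infty$. ∎

With $1-Z_n/Z_m$ as its last term, (5) needs none of Assumptions 1–5.

**Theorem 2.** *Suppose Assumption 5 holds and $\mu_0(V)<\infty$. Then for all $m\le n$,*
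$$\Delta_n\le Ke^{-\kappa T_{m,n}}+1-Z_n/Z_m.\tag{6}$$
*If in addition $\operatorname{Var}_{\bar\pi^\gamma}(U)=O(\gamma^{-2})$ as $\gamma\to\infty$, then for $n\ge1$,*
$$\Delta_n\le Kne^{-\kappa n\varepsilon_n}+\frac K{\varepsilon_n}\max_{n/2<t\le n}\log\frac{\gamma_t}{\gamma_{t-1}}.\tag{7}$$

*Proof.* The drift gives $\sup_n\mu_n(V)<\infty$. By invariance and concavity,
$$\pi_n(V\wedge M)\le\pi_n\bigl((\lambda^jV+b/(1-\lambda))\wedge M\bigr).$$
Letting $j\to\infty$ and then $M\to\infty$ gives $\pi_n(V)\le b/(1-\lambda)$. Now (6) follows from Propositions 1 and 3.

By the Cauchy–Schwarz inequality, and then by differentiating $\sqrt{\bar\pi^\gamma}$ in $\gamma$,
$$|\pi_{t-1}-\pi_t|(\sqrt V)\le K\|\sqrt{\pi_{t-1}}-\sqrt{\pi_t}\|_{L^2}\le K\int_{\gamma_{t-1}}^{\gamma_t}\operatorname{Var}_{\bar\pi^\gamma}(U)^{1/2}d\gamma.$$
Apply Proposition 3 to $(\mu_0-\pi_0)P_{0,n}$ and to each term of (2) with $m=0$. The initial term and those with $t\le n/2$ are each at most $Ke^{-\kappa n\varepsilon_n}$. For the others use the last display and $\sum_te^{-\kappa(n-t)\varepsilon_n}\le K/\varepsilon_n$. ∎

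The variance condition holds for nondegenerate maxima; see Lemma 5.

**Corollary 1.** *In Theorem 2 take, as in [1], $\alpha\in(0,1)$ and*
$$\varepsilon_n=\varepsilon\alpha^{\gamma_n+\dots+\gamma_{n+k_0-1}},\qquad \gamma_n=\frac{\log(n+\varrho)}{(1+\zeta)k_0|\log\alpha|}.$$
*Then $\Delta_n\to0$ for every $\zeta\ge0$, with no condition on the maxima or the entropy of $\pi$. If $\zeta>0$ and the variance condition holds, then $\Delta_n=O(n^{-\zeta/(1+\zeta)}/\log n)$.*

*Proof.* We have $\varepsilon_n\ge\kappa n^{-1/(1+\zeta)}$, so the rate follows from (7). The function $\log Z$ is convex, nonincreasing and $o(\gamma)$. Its increments over intervals of bounded length therefore tend to zero. Taking $m=\lceil n/M\rceil$ in (6) gives $\limsup\Delta_n\le KM^{-\kappa}$ for every $M>1$. ∎

For comparison, [1] requires $0<\zeta<1$, and its bound has the larger order $n^{-\zeta/2}/\log n$.

**Remark 1.** The condition printed in [1] is $d\ge b/(2(1-\lambda))-1$, which allows periodic chains. Let $U(x)=(x^2-1)^2$ on $\mathbb R$. Let $P_n(x,\cdot)$ be $\pi_n$ conditioned on whichever of $(-\infty,0]$ and $(0,\infty)$ does not contain $x$. Take $V=3$ on the first half-line and $V=1$ on the second, with $\lambda=1/3$, $b=8/3$ and $d=2$. The printed conditions hold, yet $\Delta_n=1/2$ for all $n\ge1$ from any starting point.

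## 3. Application to Metropolis annealing

### 3.1. Random walk and random scan annealing on $\mathbb R^k$

Let $\mathcal S$ be a family of $s$-element subsets of $\{1,\dots,k\}$, called blocks, which together cover all coordinates. Let $\mathbb R^S$ be the coordinate subspace of the block $S$. At time $n$ the algorithm picks $S\in\mathcal S$ uniformly and draws $w\in\mathbb R^S$ from a density $q_S$. It then moves from $x$ to $x+w$ with probability $e^{-\gamma_n(U(x+w)-U(x))^+}$.

The cases $s=k$ and $s=1$ are the random walk and random scan algorithms of [1]. We put $p=s/2$ and $G=\bigcup_S\{w\in\mathbb R^S:q_S(w)>0\}$. We call $x$ and $y$ neighbours, written $x\sim y$, if $y-x\in G$.

**Assumption 6.** (Target.) *The function $U$ is continuous and $\liminf_{|x|\to\infty}U(x)/\log|x|>0$. The set $\mathcal X_{\max}=\{U=0\}$ is finite. Near each of its points $U$ is $C^3$ with positive definite Hessian.*

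**Assumption 7.** (Proposals.) *Each $q_S$ is symmetric, bounded and lower semicontinuous, with $q_S(0)>0$. No difference of two points of $\mathcal X_{\max}$ lies in $\overline G\setminus G$.*

Thus $\pi$ may have polynomial tails and an unbounded set of local maxima. The last condition is automatic if the global maximum is unique or if each $q_S$ is positive everywhere.

We say that there are *no traps* if the graph $(\mathcal X_{\max},\sim)$ is connected and every $x\notin\mathcal X_{\max}$ has a neighbour $y$ with $U(y)<U(x)$. This holds for every target when $s=k$ and the proposal density is positive.

In general, following [10], let $H(x,y)$ be the infimum of $\max_iU(x_i)$ over paths $x=x_0\sim\dots\sim x_r=y$. The critical depth is
$$c^*=\sup\{H(x,z)-U(x):x\in\mathbb R^k,\ z\in\mathcal X_{\max}\}\in[0,\infty].$$

**Theorem 3.** *Under Assumptions 6 and 7, the algorithm converges if and only if it is weakly ergodic and (1) holds. Moreover:*

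1. *If (1) fails, there is no initial law for which $\Delta_n\to0$.*
2. *If there are no traps, the algorithm converges if and only if (1) holds.*
3. *The algorithm converges if (1) holds and $\sum_ne^{-c\gamma_n}=\infty$ for some $c>c^*$.*
4. *It does not converge if $\sum_ne^{-c\gamma_n}<\infty$ for some $c<c^*$.*

For $\gamma_n=(n+1)^\theta$, condition (1) says that $\theta<2/s$. It holds for every logarithmic schedule. The next two subsections prove the theorem.

### 3.2. The local conditions

Choose $r_0>0$ so small that the following hold:

- the balls $B_z=B(z,r_0)$, $z\in\mathcal X_{\max}$, are disjoint, and $\kappa I\le\nabla^2U\le KI$ on each;
- $q_S(w)\ge\kappa$ for $|w|\le r_0$;
- no point of $B_z$ has a neighbour in $B_{z'}$ unless $z\sim z'$.

Choose $u>0$ with $\{U\le2u\}\subset\bigcup_zB(z,r_0/2)$. For each connected component $\Gamma_l$ of $(\mathcal X_{\max},\sim)$, put
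$$W_l=\{U\le u\}\cap\bigcup_{z\in\Gamma_l}B_z.$$

#### 3.2.1. One-step estimates

**Lemma 3.** *Consider one step from $x$ at inverse temperature at least $\gamma\geq 1$, and let $J$ be the resulting increment of $U$. For all $x$ and all $t>0$,*
$$\mathrm P(U(x+w)\le t)\le Kt^p,\qquad \mathrm P(\text{accept})\le K(U(x)+\gamma^{-1})^p,\tag{8}$$
$$\mathrm EJ^+\le K\gamma^{-1}(U(x)+\gamma^{-1})^p.\tag{9}$$
*There are constants $\kappa_1,K_1>0$ such that, if $U(x)\le2u$,*
$$\mathrm EJ\le-\kappa_1U(x)^{1+p}+K_1\gamma^{-1-p}.\tag{10}$$

*Proof.* For $t\le2u$, the set $\{U\le t\}$ lies in $|\mathcal X_{\max}|$ balls of radius $K\sqrt t$. Their $s$-dimensional sections have volume at most $Kt^p$, and $q_S$ is bounded. This gives the first bound, which is trivial for $t>2u$.

We may realize the step so that acceptance implies $U(x+w)\le U(x)+E/\gamma$, with $E$ standard exponential and independent of $w$. Then $J^+\le E/\gamma$. Conditioning on $E$ gives the second bound and (9).

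Now let $U(x)\le2u$, with $x\in B_z$ and $r=|x-z|>0$. Then $U(x)\le Kr^2$ and $|\nabla U(x)|\ge\kappa r$. For some block $S$, the projection of $-\nabla U(x)$ on $\mathbb R^S$ has length at least $\kappa r$; let $e$ be its direction. For a small fixed $\epsilon$, Taylor's formula shows that every $w\in\mathbb R^S$ with $|w|\le\epsilon r$ and $w\cdot e\ge\epsilon r/2$ lowers $U$ by at least $\kappa r^2$.

Such a $w$ is proposed with probability at least $\kappa r^s$. Hence $\mathrm EJ^-\ge\kappa U(x)^{1+p}$, which also holds when $r=0$. Combining this with (9) and Young's inequality gives (10). ∎

#### 3.2.2. Local minorization

**Lemma 4.** *If (1) holds, then Assumption 1 holds with $N(n)=n+2L_n$ and $\ell_n=K\gamma_n^{-1/(1+p)}$. Moreover $\gamma_{N(n)}/\gamma_n\to1$.*

*Proof.* The last claim follows by applying (1) twice, since $L_n$ is nondecreasing. Take $n$ large, write $\gamma=\gamma_n$, and start from $X_n=x\in W_l$. Let $\tau$ be the first time at which $U>2u$. Before $\tau$ the chain stays in $\bigcup_{z\in\Gamma_l}B_z$. Put $Y_t=U(X_t)\mathbf 1_{\tau>t}$ and $y_t=\mathrm EY_t$. By (10) and Jensen's inequality,
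$$y_{t+1}\le y_t-\kappa_1\mathrm EY_t^{1+p}+K_1\gamma^{-1-p}\le y_t-\kappa_1y_t^{1+p}+K_1\gamma^{-1-p}.\tag{11}$$

*Descent.* Choose $K_0$ with $\kappa_1K_0^{1+p}\ge2K_1$ and $K_0^{-p}\le p\kappa_1/2$. While $y_t>K_0/\gamma$, we have $y_{t+1}\le y_t(1-\kappa_1y_t^p/2)$, and so $y_{t+1}^{-p}\ge y_t^{-p}+p\kappa_1/2$. Hence $y_t\le K_0/\gamma$ for some $t\le n+L_n$. Each later increment is at most $K_1\gamma^{-1-p}$, and $2L_n\le4\gamma^p$. Therefore
$$y_t\le K/\gamma\qquad\text{for } n+L_n\le t\le N(n).\tag{12}$$

*Escape.* Summing (11) over $n\le t<N(n)$ gives $\sum\mathrm EY_t^{1+p}\le K$. Hölder's inequality then gives $\sum\mathrm EY_t^p\le K\gamma^{p/(1+p)}$. On $\{\tau\le N(n)\}$, the positive increments of $U$ up to time $\tau$ total at least $u$. So by (9),
$$u\,\mathrm P(\tau\le N(n))\le K\gamma^{-1}\sum_{t=n}^{N(n)-1}\bigl(\mathrm EY_t^p+\gamma^{-p}\bigr)\le K\gamma^{-1/(1+p)}.$$
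With (12) and Markov's inequality, this proves $P_{n,N(n)}(x,W_l^c)\le\ell_n$. It also gives a constant $R\ge1$ such that, with probability at least $1/2$, we have $|X_{n+L_n}-z|_\infty\le R\gamma^{-1/2}$ for some $z\in\Gamma_l$.

*Regeneration.* Fix $z^*\in\Gamma_l$. For each $z\in\Gamma_l$, fix points $z=z_0,\dots,z_r=z^*$ of $\Gamma_l$ and blocks $S_i$ such that $z_i-z_{i-1}\in\mathbb R^{S_i}$ and $q_{S_i}(z_i-z_{i-1})>0$. Arrange that the last $|\mathcal S|$ steps go from $z^*$ to itself and use every block.

Consider the trajectories that accept exactly $r$ proposals in the remaining $L_n$ steps, where the $i$th accepted proposal uses $S_i$ and places those coordinates within $\gamma^{-1/2}$ of the corresponding coordinates of $z_i$. After that move the chain is within $R\gamma^{-1/2}$ of $z_i$ in every coordinate. Thus $U\le K/\gamma$ throughout.

By (8), each required rejection has probability at least $1-K\gamma^{-p}$. Each prescribed move has proposal density at least $\kappa$, by lower semicontinuity. Its acceptance probability is at least $\kappa$, because $\gamma_{N(n)}\le2\gamma$. So the move dominates $\kappa\gamma^{-p}$ times a uniform resampling of the coordinates in $S_i$ from the prescribed intervals.

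The composition of these resamplings is the uniform law $\nu_{n,l}$ on $z^*+[-\gamma^{-1/2},\gamma^{-1/2}]^k$. Summing over the acceptance times, we find that this law has weight at least
$$\binom{L_n}{r}(\kappa\gamma^{-p})^r(1-K\gamma^{-p})^{L_n}.$$
This is bounded away from zero for large $n$, which proves the minorization. ∎

#### 3.2.3. Stable weights

**Lemma 5.** *Assumption 2 holds for every schedule, with $\ell_n=K\gamma_n^{-1/(1+p)}$. As $\gamma\to\infty$,*
$$Z(\gamma)\sim K\gamma^{-k/2},\qquad \bar\pi^\gamma(U)\sim\frac k{2\gamma},\qquad \bar\pi^\gamma(U^2)=O(\gamma^{-2}).$$

*Proof.* For $j=0,1,2$, Laplace's method with a cubic remainder gives constants $A_l>0$ such that
$$\int_{W_l}U^je^{-\gamma U}dx=A_l\,\Gamma(j+k/2)\,\gamma^{-j-k/2}\bigl(1+O(\gamma^{-1/2})\bigr).$$
The same integrals over $W^c=\{U>u\}$ are $O(e^{-u\gamma})$, since $Z(1)<\infty$. The stated asymptotics follow.

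Since $\partial_\gamma\bar\pi^\gamma=(\bar\pi^\gamma(U)-U)\bar\pi^\gamma$, the leading terms cancel in $\partial_\gamma\bar\pi^\gamma(W_l)$, which is therefore $O(\gamma^{-3/2})$. So is $\int_{W^c}|\partial_\gamma\bar\pi^\gamma|\,dx$, and hence $\sum\chi_n<\infty$. Finally, $\delta_n=\int_{\gamma_{n-1}}^{\gamma_n}\bar\pi^\gamma(U)\,d\gamma$. The tail of $\sum\ell_n\delta_n$ is thus at most $K\int_1^\infty\gamma^{-1-1/(1+p)}d\gamma<\infty$. ∎

#### 3.2.4. Necessity of the speed limit

**Lemma 6.** *For every schedule, every initial law and all large $n$,*
$$\max_{n\le t\le n+L_n}\Delta_t\ge\kappa\min\{1,\log(\gamma_{n+L_n}/\gamma_n)\}.$$

*Proof.* Let $A=\{U\le1/(8\gamma_n)\}$. Use the first bound in (8) outside $A$ and the second inside $A$. This gives $|P_t\mathbf 1_A-\mathbf 1_A|\le K\gamma_n^{-p}$ everywhere, for $t\ge n$. By invariance,
$$|\mu_{t+1}(A)-\mu_t(A)|=|(\mu_t-\pi_t)(P_t\mathbf 1_A-\mathbf 1_A)|\le K\gamma_n^{-p}\Delta_t.$$
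Summing over $L_n$ steps, we obtain
$$\pi_{n+L_n}(A)-\pi_n(A)\le K\max_{n\le t\le n+L_n}\Delta_t.$$

On the other hand, $\partial_\gamma\bar\pi^\gamma(A)=-\operatorname{Cov}_{\bar\pi^\gamma}(U,\mathbf 1_A)\ge0$. The set $A$ contains a ball of radius $\kappa\gamma_n^{-1/2}$. So for $\gamma_n\le\gamma\le2\gamma_n$, Lemma 5 gives
$$\partial_\gamma\bar\pi^\gamma(A)\ge\Bigl(\bar\pi^\gamma(U)-\frac1{4\gamma}\Bigr)\bar\pi^\gamma(A)\ge\frac\kappa\gamma.$$
Integrating in $\gamma$ completes the proof. ∎

Lemma 6 proves part 1 of Theorem 3. By Lemmas 4 and 5, condition (1) implies Assumptions 1–3. The main equivalence in Theorem 3 now follows from Theorem 1.

### 3.3. Loss of memory

#### 3.3.1. Arbitrary starting points

**Lemma 7.** *From any starting time and state $x$, the sequence $(U(X_n))$ is tight. If $\sum e^{-c\gamma_n}=\infty$ for some $c>0$, the mass of the singular part of the law of $X_n$ tends to zero.*

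*Proof.* Let $I_n$ be the union of the blocks accepted before time $n$. It increases to a limit $I_\infty$. On $\{I_t=I\}$ with $I\neq\emptyset$, the variable $X_t$ has a density on $x+\mathbb R^I$.

Kill the chain when it accepts a block not contained in $I$. The killed kernels on $x+\mathbb R^I$ are reversible for the density $e^{-\gamma_nU}$, which is therefore subinvariant. By Assumption 6 it is integrable on $x+\mathbb R^I$ for large $n$. For large $t$, apply Lemma 1 for each $I$ to get
$$\lim_{a\to\infty}\sup_{n\ge t}\mathrm P(U(X_n)>a)\le\mathrm P(I_t\ne I_\infty).$$
The right side tends to zero as $t\to\infty$, which proves tightness.

Fix $S$, and let $b_n$ be the probability that no proposal with block $S$ is accepted before time $n$. By uniform continuity, such an acceptance has probability at least $\kappa_ae^{-c\gamma_n}$ from any point of $\{U\le a\}$. Hence
$$b_{n+1}\le b_n-\kappa_ae^{-c\gamma_n}\bigl(b_n-\mathrm P(U(X_n)>a)\bigr).$$
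Divergence of the series and tightness force $b_n\to0$. So $I_\infty=\{1,\dots,k\}$ almost surely. ∎

#### 3.3.2. The case without traps

*Proof of part 2.* Assume (1). There is a single cell $W=\{U\le u\}$. Fix $a$. By lower semicontinuity and compactness, there is an $\epsilon>0$ such that, from every point of $\{u/2\le U\le a\}$, the proposal lowers $U$ by at least $\epsilon$ with probability at least $\epsilon$. From $\{U\le u/2\}$, the next state lies in $W$ with probability at least $1-e^{-u/2}$.

Thus, for $a\ge u$ and $r=\lceil a/\epsilon\rceil$, we have $P_{n,n+r}(x,W)\ge\kappa_a$ on $\{U\le a\}$. Lemma 4 gives $\varepsilon_a(n,N(n+r))\ge\rho\kappa_a$ for large $n$, so Assumption 4 holds. Theorem 1 and Lemma 7 give convergence from every starting time and state. The converse is part 1. ∎

#### 3.3.3. The critical depth

Two independent copies of the chain form an annealing chain $(\xi_n)$ on $\mathbb R^{2k}$ with energy $\bar U(x,y)=U(x)+U(y)$. Its kernel $\bar P_\gamma$ is reversible for $e^{-\gamma\bar U}$. Put $O=W_1\times W_1$ and
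$$\mathcal E_\gamma(f)=\tfrac12\iint(f(\xi')-f(\xi))^2e^{-\gamma\bar U(\xi)}\bar P_\gamma(\xi,d\xi')\,d\xi.$$
The next estimate adapts the path method of [9] and [10].

**Lemma 8.** *Let $c_1>c^*$ and let $D\subset\mathbb R^{2k}$ be a bounded Borel set. There is a $K$ such that, for all $\gamma\ge1$ and all $f$ vanishing on $O$,*
$$\int_Df^2e^{-\gamma\bar U}d\xi\le Ke^{c_1\gamma}\mathcal E_\gamma(f).$$

*Proof.* Fix $z\in\Gamma_1$ and $(x,y)\in\overline D$. Move the first component to $z$ along a path of height less than $U(x)+c_1$. Then move the second to $z$ along a path of height less than $U(y)+c_1$. The waiting component takes zero steps, which are allowed since $0\in G$. Every step $(x',y')\to(x'',y'')$ satisfies
$$h:=\max\{U(x'),U(x'')\}+\max\{U(y'),U(y'')\}<\bar U(x,y)+c_1.$$

Now choose the starting point uniformly in a small ball $B$ about $(x,y)$. Perturb each increment of each component, independently and uniformly, within a small ball of its block. For small radii, the resulting path $\phi_0,\dots,\phi_r$ ends in $O$, its proposal densities are bounded below, and $h\le\inf_B\bar U+c_1$ at every step.

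At each step, the position and the two increments have a bounded joint density. In the same variables, the part of $e^{-\gamma\bar U(\xi)}d\xi\,\bar P_\gamma(\xi,d\xi')$ on which both proposals are accepted has density at least $\kappa e^{-\gamma h}$. Since $f(\phi_r)=0$,
$$\frac1{|B|}\int_Bf^2\,d\xi\le r\sum_{i=1}^r\mathrm E\bigl(f(\phi_i)-f(\phi_{i-1})\bigr)^2\le Ke^{\gamma(\inf_B\bar U+c_1)}\mathcal E_\gamma(f).$$
This proves the claim for $B$, and finitely many such balls cover $\overline D$. ∎

*Proof of part 3.* We first show that if $\xi_m$ has a density, then the pair almost surely visits $O$ at or after time $m$. Fix $\epsilon>0$ and apply Lemma 1 to the pair with $\Lambda\le\epsilon$. Choose $c^*<c_1<c_2<c$, and put $D=\{\bar U\le a+c\}\setminus O$.

The operator $Q_n=\mathbf 1_D\bar P_{\gamma_n}\mathbf 1_D$ is self-adjoint on $L^2(e^{-\gamma_n\bar U})$, whose norm we write $\|\cdot\|_n$. For $f$ supported on $D$, Lemma 8 gives
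$$|\langle f,Q_nf\rangle|\le\langle|f|,Q_n|f|\rangle=\|f\|_n^2-\mathcal E_{\gamma_n}(|f|)\le(1-\kappa e^{-c_1\gamma_n})\|f\|_n^2.$$
So $Q_n$ has norm at most $1-\kappa e^{-c_1\gamma_n}$. For such $f$ we also have $\|f\|_n\le e^{(a+c)(\gamma_{n+1}-\gamma_n)/2}\|f\|_{n+1}$.

Since $\sum e^{-c\gamma_n}=\infty$, there are infinitely many integers $j$ for which $\{n:j\le\gamma_n<j+1\}$ has more than $R_j=\lceil e^{c_2j}\rceil$ elements. Take such a $j$ large, and let $n$ be the first of these elements. The two norm bounds give
$$\|Q_n\cdots Q_{n+R_j-1}\mathbf 1_D\|_n\le K\exp(-\kappa e^{(c_2-c_1)j}).$$

If the pair avoids $O$ during $[n,n+R_j]$, it either stays in $D$ or enters $\{\bar U>a+c\}$. On $\{\sigma=\infty\}$, bound the first event by (3) and the Cauchy–Schwarz inequality, and the second by (4). The probability of avoiding $O$ is then at most
$$\epsilon+Ke^{aj}\exp(-\kappa e^{(c_2-c_1)j})+KR_je^{-cj}.$$
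Letting $j\to\infty$ and then $\epsilon\to0$ proves the claim.

By Lemma 7, it follows that from any start $(x,y)$ at time $m$, and for any $t\ge\max\{m,n_0\}$, the first visit $\tau\ge t$ to $O$ is almost surely finite. The strong Markov property gives
$$\|P_{m,n}(x,\cdot)-P_{m,n}(y,\cdot)\|\le\mathrm P(\tau>n)+\mathrm E[o(\tau,n);\tau\le n].$$
By Lemma 2, the upper limit as $n\to\infty$ is at most $2\ell_t/\rho$. Since $t$ is arbitrary, the algorithm is weakly ergodic, and hence converges. ∎

*Proof of part 4.* Necessarily $c>0$. Choose $x_0$, $z\in\mathcal X_{\max}$ and $\epsilon>0$ such that $H(x_0,z)>a+c$, where $a=U(x_0)+2\epsilon$. Take small cubes $B$ and $B'$, centred at $x_0$ and $z$, on which $U\le a-\epsilon$. Any two points of one cube are joined by a path inside it. The chain therefore cannot pass from $B$ to $B'$ without entering $\{U>a+c\}$.

Start uniformly on $B$ at time $m$, and apply Lemma 1 with $M=e^{-\epsilon\gamma_m}/|B|$. Then $f\le g_m$ and $\Lambda\le Me^aZ(1)$. By (4), the probability of ever reaching $B'$ is at most
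$$Ke^{-\epsilon\gamma_m}\Bigl(1+\sum_ne^{-c\gamma_n}\Bigr).$$
For large $m$ this is less than $\lim_n\pi_n(B')$, which is positive by Laplace's method. So the algorithm does not converge. ∎

### 3.4. Examples

**Example 1.** Let $s=k$, let the proposal be Gaussian, and let $\pi$ satisfy Assumption 6. There are no traps, however deep the local maxima are. The schedule $\gamma_n=(n+1)^\theta$ converges if and only if $\theta<2/k$.

We can also find the exact order of the error when the drift inequality holds with $V=e^{U/2}$, as in [1, Subsection 3.2], and $\mu_0(V)<\infty$. For $x$ in any compact set,
$$P_n(x,dy)\ge\kappa\mathbf 1_{U(y)\le1}e^{-\gamma_nU(y)}dy.$$
After enlarging $d$, Assumption 5 therefore holds with $k_0=1$ and $\varepsilon_n=\kappa\gamma_n^{-k/2}$. By (7),
$$\Delta_n=\begin{cases}O(n^{\theta k/2-1})&\text{if }\gamma_n=(n+1)^\theta,\ 0<\theta<2/k,\\[2pt] O\bigl((\log n)^{k/2-1}/n\bigr)&\text{if }\gamma_n=1+\theta\log(n+1),\ \theta>0.\end{cases}$$
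By Lemma 6, neither $O$ can be replaced by $o$, for any initial law.

**Example 2.** Let $U(x)=0.01(x_1^2+x_1^2x_2^2+x_2^2)$. In [1, Examples 2 and 3], logarithmic cooling is justified for the random scan algorithm, while the random walk algorithm falls outside the theorem. The gradient vanishes only at the origin, so there are no traps for any proposals satisfying Assumption 7. With $\gamma_n=(n+1)^\theta$, the random walk algorithm converges if and only if $\theta<1$, and the random scan algorithm if and only if $\theta<2$.

**Example 3.** Let $U(x)=(x^2-1)^2$ on $\mathbb R$, with proposals uniform on $(-R,R)$. If $R>2$ there are no traps, and $\gamma_n=(n+1)^\theta$ converges if and only if $\theta<2$.

If $R<2$, every path from $-1$ to $1$ meets $(-R/2,R/2)$, and a nearly symmetric jump across the origin shows that $c^*=(1-R^2/4)^2$. The schedule $\gamma_n=1+\theta\log(n+1)$ then converges if $\theta c^*<1$ and fails to converge if $\theta c^*>1$.
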